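# The Convex Hull of Single-Unit Commitment with Ramping Constraints in the Original Variables, for Start-up and Shut-down Limits within One Ramp

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the single-unit commitment problem (1UC) over $n$ periods is known through extended formulations with $O(n^3)$ variables. In the original variables it has been described only in special cases, such as two or three periods, one-sided ramping, or particular ramp rates. We describe it for every horizon, all ramp-up and ramp-down rates, and all minimum up- and down-times. We assume that the start-up and shut-down limits exceed the minimum output by at most one ramp. One explicit family of inequalities completes the minimum up- and down-time constraints. It can be separated by one maximum flow computation, and when the polytope is full-dimensional a connectivity test identifies its facets. Two more families give the convex hull with convex generation costs and concave nondecreasing start-up costs. The results hold in both the *3-bin* and the *1-bin* variables. They rest on a composition theorem: sub-models with an uncrossing property can be convexified separately, although they share the whole commitment vector. In particular, under the same assumption, the two-stage stochastic single-unit hull is the intersection of the hulls of its scenarios. For arbitrary start-up and shut-down limits we give a complete linear description in the arc and power variables.

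*Key words:* Unit Commitment problem, Ramp Constraints, Convex Hull, Facets, Perspective Cuts

## 1. Introduction

The Unit Commitment (UC) problem asks when to run each of a set of power generation units, and at what output, in order to meet demand at minimum cost. It is usually solved as a mixed-integer program, whose relaxation depends on how well each unit is represented. For this reason the convex hull of the schedules of one thermal unit has been studied for more than twenty years.

Bacci, Frangioni, Gentile and Tavlaridis-Gyparakis (2024) give an exact formulation of this hull. It covers output bounds, minimum up- and down-times, ramp limits, start-up and shut-down limits, history-dependent start-up costs and convex generation costs. Their *DP formulation* keeps a copy of the power variables for every possible on-interval, and so has $O(n^3)$ variables. In their experiments it gives the best bounds but is too large to be practical. They therefore aggregate the copies, which gives up exactness. This raises the question of which inequalities restore exactness when no copies are kept at all.

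We answer it for units whose start-up and shut-down limits exceed the minimum output by at most one ramp (Assumption 1). There is no restriction on the horizon, the two ramp rates or the minimum times. Under this assumption we prove the following.

- **Complete linear description.** The polytope of commitments and outputs is described by the minimum up- and down-time constraints and one explicit family of *tree inequalities*. Their nonzero power coefficients alternate between $+1$ and $-1$ (Theorem 3).
- **Costs.** A multi-period version of the perspective cuts, and a finite family for concave nondecreasing start-up costs, complete the description of the nonlinear hull (Theorem 4).
- **Separation and facets.** The tree inequalities are separated by one maximum flow computation (Theorem 5). In the full-dimensional case we characterize those that define facets (Theorem 6).
- **One set of binary variables.** The start-up and shut-down variables can be projected out explicitly (Theorem 7).

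The proof continues the study of composition begun by Bacci et al. They show that two MINLP sets sharing a *single* binary variable can be convexified separately. For sets sharing many binary variables this is false in general, because each set may need a different decomposition of the same fractional point. We show that a fractional commitment has one decomposition into on- and off-intervals that serves all feasible outputs and all the above costs at once. Hence sub-models sharing the *entire* commitment vector can be convexified separately (Theorem 2).

The paper is organized as follows. Section 2 states the model and Section 3 reviews earlier polyhedral results. Section 4 constructs the decomposition and Section 5 proves the composition theorem. Section 6 describes the convex hull, and Section 7 treats separation and facets. Section 8 deals with other choices of variables and shows that Assumption 1 cannot be dropped. Section 9 concludes. Initial conditions are handled in the Appendix.

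## 2. The Thermal Single-Unit Commitment Problem

Let $T=\{1,\dots,n\}$ and $T(h,k)=\{h,\dots,k\}$. The binary variables $x_t$, $v_t$, $w_t$ indicate that in period $t$ the unit is on, has just been started, or has just been shut down. We put $x_0=x_{n+1}=w_1=v_{n+1}=0$, so that $v_1=x_1$ and $w_{n+1}=x_n$.

A *run* $(h,k)$ is a maximal interval $T(h,k)$ of on periods. Given minimum up- and down-times $\tau^+,\tau^-\ge1$, let
$$\kappa(1)=1,\qquad \kappa(h)=\min\{h+\tau^+-1,\,n\}\quad(h\ge2).$$
A *commitment* is a vector $\chi=(x,v,w)$ of such indicators in which every run has $k\ge\kappa(h)$, and consecutive runs are separated by at least $\tau^-$ off periods. Thus the history before period 1 is free. The Appendix shows how to prescribe it.

Let $X$ be the polytope of Rajan and Takriti (2005):
$$x_t-x_{t-1}=v_t-w_t,\quad v_t,w_t\ge0\qquad t\in T(1,n+1),\tag{1}$$
$$\sum_{h:\,h\le t\le\kappa(h)}v_h\le x_t\qquad t\in T,\tag{2}$$
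$$\sum_{j=\max\{2,\,t-\tau^-+1\}}^{t}w_j\le1-x_t\qquad t\in T.\tag{3}$$

We measure the output $p_t$ above the minimum output $l$, by $q_t=p_t-lx_t$. All limits on $q$ are nonnegative and may depend on time. They are the capacities $U_t$, the start-up limits $\alpha_t$, the shut-down limits $\beta_t$ and the ramp limits $\Delta_t^\pm$. For a run $I=(h,k)$, let $Q^I$ be the set of $q\in\mathbb R^n$ that vanish outside $T(h,k)$ and satisfy
$$0\le q_t\le U_t\ \ (h\le t\le k),\qquad q_h\le\alpha_h,\qquad q_k\le\beta_k,$$
$$-\Delta_t^-\le q_t-q_{t-1}\le\Delta_t^+\ \ (h<t\le k).$$
A *schedule* is a pair $(\chi,q)$ where $\chi$ is a commitment and $q\in\sum_IQ^I$, the sum being over the runs of $\chi$.

The *standard unit* has output range $[l,u]$, start-up and shut-down limits $\bar l,\bar u$, and constant ramp limits $\Delta^\pm$. It corresponds to $U_t=u-l$, $\alpha_t=\bar l-l$ and $\beta_t=\bar u-l$, except that $\alpha_1=\beta_n=u-l$.

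**Assumption 1.** *$\alpha_t\le\Delta_t^+$ and $\beta_{t-1}\le\Delta_t^-$ for all $t\in T(2,n)$.*

For the standard unit this reads $\bar l\le l+\Delta^+$ and $\bar u\le l+\Delta^-$. It holds, for instance, whenever the unit starts and stops at its minimum output.

The generation cost in an on period is $f_t(q_t)$, fixed costs included, where $f_t$ is continuous on $[0,U_t]$. Convexity of $f_t$ will be needed only for separation.

A start after $\tau$ off periods costs $\sigma(\tau)$, where $\sigma$ is nonnegative, nondecreasing and concave on $[0,\infty)$. This covers the usual cooling and banking costs and their minimum. If the first run starts in period $h\ge2$, its start costs $\sigma(h-1+\theta)$ for a given $\theta\ge0$. A run starting in period 1 is charged a given constant.

We study the sets
$$P=\operatorname{conv}\{(\chi,q):(\chi,q)\text{ is a schedule}\},$$
$$H=\operatorname{conv}\Big\{(\chi,q,z,s):(\chi,q)\text{ is a schedule},\ z\ge\sum_tx_tf_t(q_t),\ s\ge\text{total start-up cost of }\chi\Big\}.$$

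## 3. Literature review

Without ramp limits the hull is well understood. Lee, Leung and Margot (2004) describe the commitments in the variables $x$ (*1-bin*), and Rajan and Takriti (2005) do so with start-up variables added (*3-bin*). Gentile, Morales-España and Ramos (2017) add output bounds and start-up and shut-down limits. Brandenberg, Huber and Silbernagl (2017) describe the epigraph of the summed concave start-up costs by inequalities indexed by binary trees. Those are the closest precursors of the trees used here.

With ramp limits, valid inequalities go back to Ostrowski, Anjos and Vannelli (2012). Damcı-Kurt et al. (2016) describe the two-period ramp-up and ramp-down polytopes and give multi-period facets. Pan and Guan (2016) treat both ramp directions, with hulls for two and three periods and facets for longer horizons. For general horizons, Pan and Guan (2017) treat one-sided ramping, and two-sided ramping with a rate equal to the output range or to half of it. The recent hull descriptions with two-sided ramping by Tian, Pan and Li (2026) and Elgersma et al. (2026) concern two periods. To our knowledge, no published description in the original variables covers general horizons and general two-sided rates.

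Exact extended formulations derive from the Dynamic Programming algorithm of Frangioni and Gentile (2006b). See Knueven, Ostrowski and Wang (2018), Guan, Pan and Zhou (2018), and Bacci et al. (2024). The first of these also generates cuts in the original variables, by solving a linear program over the extended formulation.

Our proofs use several classical ideas:

- replacing two solutions by their maximum and minimum (Topkis 1978);
- greedy and non-crossing solutions of transportation problems (Hoffman 1963, McCann 1999), and the associated non-crossing trees (Gelfand, Graev and Postnikov 1997);
- additivity of convex envelopes that share a subdivision (Lovász 1983; Tawarmalani, Richard and Xiong 2013).

Lemma 5 is a counterpart, for output differences, of the polymatroid descriptions of aggregated storage devices (e.g., Mukhi, Loho and Abate 2025).

## 4. Nested flows in the state-space graph

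### 4.1. Words and couplings

A *word* is a finite totally ordered set $(N,\prec)$ whose elements are *openings* or *closings*. Its first element is an opening and its last is a closing. An *arc* is a pair $(i,j)$ with $i$ an opening, $j$ a closing and $i\prec j$. The arcs form a connected bipartite graph on $N$.

Two arcs $(i,j)$ and $(i',j')$ *cross* if $i\prec i'\prec j\prec j'$. In that case $(i,j')$ and $(i',j)$ are also arcs. A set of arcs is *nested* if no two of them cross.

A vector of masses $m\in\mathbb R_+^N$ is *admissible* if openings and closings have equal total mass, and every initial segment of the word has at least as much opening mass as closing mass. A *coupling* of $m$ is a vector $y\ge0$ on the arcs whose sum over the arcs incident with $i$ is $m_i$, for each $i\in N$. Masses that have a coupling are admissible.

Let $B$ be a spanning tree and $a\in B$. Delete $a$, and consider the component that contains its opening. Define
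$$Y_a^B(m)=\text{opening mass minus closing mass of this component}.$$
This is a linear form with coefficients $0,\pm1$. When the two total masses are equal, $Y^B(m)$ is the only vector supported on $B$ whose incident sums are $m$. It may have negative entries.

**Lemma 1.**

*(a) Every admissible $m$ has exactly one coupling $y^*$ with nested support, and $y^*$ depends continuously on $m$.*

*(b) Every maximal nested set is a spanning tree.*

*(c) Let the arc weights $r$ satisfy*
$$r_{ij}+r_{i'j'}\le r_{ij'}+r_{i'j}\quad\text{for all crossing arcs }(i,j),(i',j'),\tag{4}$$
*and let $B$ be a maximal nested set. There is $\pi\in\mathbb R^N$ with $\pi_i+\pi_j\ge r_{ij}$ on all arcs and with equality on $B$. Consequently every coupling $y$ of any $m$ satisfies*
$$\sum_ar_ay_a\le\pi m=\sum_{a\in B}r_aY_a^B(m).\tag{5}$$

*Proof.* (a) Scan the word, and let each closing take its mass from the latest preceding openings that still have mass. Admissibility makes this *stack rule* possible, and its result is continuous in $m$. If $j$ takes mass from $i$, then all openings between $i$ and $j$ are exhausted at $j$. Thus the support is nested.

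Conversely, consider any coupling in which $j$ takes mass from $i$ while some opening $i'$ with $i\prec i'\prec j$ retains mass after $j$. Then $i'$ is coupled with some $j'\succ j$, which gives a crossing. So a coupling with nested support follows the stack rule.

(b) A nested set contains no cycle. Otherwise, an alternating perturbation of a positive vector on the cycle would give two nested couplings of the same masses.

Now let $B$ be maximal. For a nonempty proper subset $W\subset N$, the opening mass minus the closing mass of $W$ is a linear form in the arc values. This form is nonzero, because some arc has exactly one end in $W$. Choose a positive arc vector, close to the incidence vector of $B$, on which none of these forms vanishes. By (a), the nested coupling of its masses has a support containing $B$, hence equal to $B$. Every connected component of $(N,B)$ then has equal opening and closing mass. So there is only one component.

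(c) Number the elements of $N$ in order. Among the couplings of given masses that maximize $\sum r_ay_a$, choose one that maximizes $\sum(j-i)^2y_{ij}$. Suppose it uses two crossing arcs $(i,j),(i',j')$, and move a small amount from them to $(i,j'),(i',j)$. By (4) the first objective does not decrease. The second increases at rate $2(i'-i)(j'-j)>0$, a contradiction. Hence the nested coupling is always optimal.

In particular, the incidence vector of $B$ is optimal for its own masses. Any optimal dual solution $\pi$ of this transportation problem has the stated properties, by complementary slackness. Multiplying the relations for $\pi$ by $y$, and by $Y^B(m)$, gives (5). □

We call the maximal nested sets simply *trees*.

### 4.2. The two words of a unit

We use the state-space graph of Bacci et al. (2024), adapted to our boundary conventions. Its nodes are the starts ${\uparrow}h$, $h\in T(1,n+1)$, and the ends ${\downarrow}k$, $k\in T(0,n)$. The source is ${\downarrow}0$ and the sink is ${\uparrow}(n+1)$. The arc set $A$ consists of:

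- *ON arcs* $({\uparrow}h,{\downarrow}k)$ with $h,k\in T$ and $k\ge\kappa(h)$, which we identify with runs;
- *OFF arcs* $({\downarrow}k,{\uparrow}h)$ with $k=0$, or $h=n+1$, or $h\ge k+\tau^-+1$.

The graph is acyclic, and its source–sink paths correspond to the commitments.

The ON arcs are the arcs of the *ON word*. Its openings are ${\uparrow}1,\dots,{\uparrow}n$ and its closings are ${\downarrow}1,\dots,{\downarrow}n$. The two lists are merged so that ${\uparrow}h\prec{\downarrow}k$ exactly when $\kappa(h)\le k$, which is possible because $\kappa$ is nondecreasing. In the same way the OFF arcs are the arcs of the *OFF word*, with openings ${\downarrow}0,\dots,{\downarrow}n$ and closings ${\uparrow}1,\dots,{\uparrow}(n+1)$. Let $\mathcal B_{ON}$ and $\mathcal B_{OFF}$ be the sets of trees of these words.

Given $\chi$, assign mass $v_h$ to ${\uparrow}h$ and $w_{k+1}$ to ${\downarrow}k$ for $h,k\in T$. Assign mass 1 to the source and to the sink. Each $Y_a^B$ becomes an affine function $Y_a^B(\chi)$.

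**Lemma 2.** *Let $\chi$ satisfy (1). Its masses are admissible in both words if and only if $\chi\in X$. In that case the two nested couplings together form a unit source–sink flow $y^*(\chi)$. In any decomposition of this flow into paths, $\chi$ is the corresponding convex combination of commitments.*

*Proof.* By (1) the total masses agree. It remains to consider the proper initial segments that end in a closing. In the ON word, the excess at ${\downarrow}k$, $k<n$, is
$$\sum_{h:\,\kappa(h)\le k}v_h-\sum_{j\le k+1}w_j,$$
which is the slack of (2) for $t=k+1$. For $t=1$, (2) is an identity. In the OFF word, the excess at ${\uparrow}h$, $h\le n$, is
$$1+\sum_{j\le h-\tau^-}w_j-\sum_{j\le h}v_j,$$
which is the slack of (3) for $t=h$.

At each inner node, both the inflow and the outflow of $y^*(\chi)$ equal the mass of the node. The last assertion follows because the masses determine $\chi$ linearly. □

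The flow $y^*(\chi)$ uses at most $2n-1$ ON arcs. It depends neither on the outputs nor on the costs.

## 5. Composition along the commitment vector

**Definition 1.** A *sub-model* consists of nonempty compact sets $C^a\subset\mathbb R^d$, $a\in A$, and a closed convex cone $K\subseteq\mathbb R^d$. Its feasible set is
$$M=\Big\{(\chi,\xi):\chi\text{ is a commitment},\ \xi\in K+\sum_{a\text{ on the path of }\chi}C^a\Big\}.$$
The sub-model is *uncrossable* if, for all crossing arcs $(i,j),(i',j')$ of either word,
$$C^{ij}+C^{i'j'}\subseteq C^{ij'}+C^{i'j}+K.$$

Write $K^\circ=\{c:c\xi\le0\text{ for all }\xi\in K\}$ and $r_a(c)=\max\{c\xi:\xi\in C^a\}$.

**Theorem 1.** *For an uncrossable sub-model the following are equivalent:*

*(i) $(\chi,\xi)\in\operatorname{conv}M$;*

*(ii) $\chi\in X$ and, for all $c\in K^\circ$, $B\in\mathcal B_{ON}$ and $B'\in\mathcal B_{OFF}$,*
$$c\xi\le\sum_{a\in B}r_a(c)Y_a^B(\chi)+\sum_{a\in B'}r_a(c)Y_a^{B'}(\chi);$$

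*(iii) $\chi\in X$ and $\xi\in K+\sum_ay_a^*(\chi)\operatorname{conv}C^a$.*

*Proof.* (i)⇒(ii). For $c\in K^\circ$, uncrossability implies (4) for the weights $r_a(c)$. The path of a commitment gives a coupling of its masses in each word. By Lemma 2 and (5), the conditions in (ii) hold on $M$. They are affine in $(\chi,\xi)$, so they hold on $\operatorname{conv}M$.

(ii)⇒(iii). Choose $B$ and $B'$ that contain the supports of the two nested couplings. Then (ii) gives $c\xi\le\sum_ay_a^*(\chi)r_a(c)$ for all $c\in K^\circ$. The set in (iii) is closed and convex. Its support function equals this right-hand side on $K^\circ$ and is $+\infty$ elsewhere. Hence the set contains $\xi$.

(iii)⇒(i). Write $\xi=\xi^0+\sum_ay_a^*(\chi)\xi^a$ with $\xi^0\in K$ and $\xi^a\in\operatorname{conv}C^a$. Decompose $y^*(\chi)$ into paths. For a path $\Gamma$ with commitment $\chi^\Gamma$, the point $(\chi^\Gamma,\ \xi^0+\sum_{a\in\Gamma}\xi^a)$ lies in $\operatorname{conv}M$, because convex hulls commute with Minkowski sums. By Lemma 2, $(\chi,\xi)$ is a convex combination of these points. □

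The last implication is, in substance, the exactness of the DP formulation. The new point is that the single flow $y^*(\chi)$ suffices.

For two sets sharing the variables $\chi$, let
$$M^1\oplus M^2=\{(\chi,\xi^1,\xi^2):(\chi,\xi^1)\in M^1,\ (\chi,\xi^2)\in M^2\}.$$

**Theorem 2.** *If $M^1,\dots,M^J$ are the feasible sets of uncrossable sub-models, then*
$$\operatorname{conv}(M^1\oplus\dots\oplus M^J)=\operatorname{conv}M^1\oplus\dots\oplus\operatorname{conv}M^J.$$

*Proof.* Take Cartesian products of the arc sets and of the cones. This gives an uncrossable sub-model with feasible set $M^1\oplus\dots\oplus M^J$. Condition (iii) for the product is the conjunction of the conditions (iii) for the factors. □

We need three sub-models. In each of them, the arcs not mentioned carry $\{0\}$.

- *Output:* $C^I=Q^I$ for each run $I$, and $K=\{0\}$.
- *Output and generation cost:* $C^I=\{(q,\sum_{t\in I}f_t(q_t)):q\in Q^I\}$, and $K=\{0\}\times\mathbb R_+$.
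- *Start-up cost:* the OFF arc $({\downarrow}k,{\uparrow}h)$ carries $\{\sigma_{kh}\}$, and $K=\mathbb R_+$. Here $\sigma_{kh}$ is the cost of the start in period $h$, and $\sigma_{k,n+1}=0$.

**Lemma 3.** *Under Assumption 1 these three sub-models are uncrossable.*

*Proof.* Let $q\in Q^{hk}$. By Assumption 1, $q$ satisfies the ramp constraints for every $t\in T(2,n)$, including the steps into and out of its run. These constraints are preserved by the componentwise maximum $\vee$ and minimum $\wedge$.

If the runs $(h,k)$ and $(h',k')$ cross, then $h<h'\le k<k'$. Take $q\in Q^{hk}$ and $q'\in Q^{h'k'}$. The vector $q\vee q'$ vanishes outside $T(h,k')$, equals $q_h$ at $h$, and equals $q'_{k'}$ at $k'$. So it lies in $Q^{hk'}$. The vector $q\wedge q'$ vanishes outside $T(h',k)$, is at most $q'_{h'}$ at $h'$, and is at most $q_k$ at $k$. So it lies in $Q^{h'k}$. In each period, the operation only permutes the outputs of the runs that cover the period. It therefore preserves the total output in each period and the total generation cost.

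For crossing OFF arcs we have $k<k'$ and $2\le h<h'$, and we need
$$\sigma_{kh'}+\sigma_{k'h}\le\sigma_{kh}+\sigma_{k'h'}.$$
For $2\le h\le n$ we have $\sigma_{kh}=\sigma(h-k-1)$, where $k=0$ is read as $-\theta$. The inequality follows from concavity if $h'\le n$, and from monotonicity if $h'=n+1$. □

**Corollary 1.** *Consider a unit with one commitment and finitely many scenarios. Each scenario has its own outputs, generation costs and limits, and satisfies Assumption 1. The convex hull of this two-stage model is described by the union of the descriptions of its single-scenario hulls.*

*Proof.* Apply Theorem 2 and Lemma 3 to the sub-models of all the scenarios. □

## 6. The convex hull in the original variables

Theorem 1 involves all linear objectives $c$. We now show that a finite, explicit set of them suffices for the outputs.

Put $q_0=q_{n+1}=0$. For $S\subseteq T(1,n+1)$ and a run $I$, define
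$$L_S(q)=\sum_{t\in S}(q_t-q_{t-1}),\qquad R_I(S)=\max\{L_S(q):q\in Q^I\}.$$
After cancellation, the nonzero coefficients of $L_S$ alternate between $+1$ and $-1$.

The number $R_I(S)$ is obtained by going as high as possible in the steps of $S$, and as low as possible in the others. For $I=(h,k)$, set
$$\psi_k=\min\{U_k,\beta_k\},\qquad\psi_t=\min\{U_t,\psi_{t+1}+\Delta_{t+1}^-\}\quad(h\le t<k).$$
Let $g$ vanish outside $I$, and for $t\in I$ let
$$g_t=\begin{cases}\min\{\psi_t,\ g_{t-1}+\Delta_t^+\}&t\in S,\\ \max\{0,\ g_{t-1}-\Delta_t^-\}&t\notin S.\end{cases}\tag{6}$$
For $t=h$, replace $\Delta_h^+$ by $\alpha_h$ and $\Delta_h^-$ by $0$ in (6).

**Lemma 4.** *We have $g\in Q^I$ and $R_I(S)=L_S(g)$.*

*Proof.* Since $\psi_t\ge\psi_{t-1}-\Delta_t^-$, induction shows that $0\le g_t\le\psi_t$ and that the ramp constraints hold. Also $g_h\le\alpha_h$. Thus $g\in Q^I$.

Let $q\in Q^I$, so that $q_t\le\psi_t$ on $I$. Put $e=q-g$ and $E_t=\sum_{j\in S,\,j\le t}(e_j-e_{j-1})$. We show by induction that $E_t\le\min\{0,e_t\}$ for $h-1\le t\le k$. This is clear for $t=h-1$.

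If $t\in S$, then $E_t=E_{t-1}+e_t-e_{t-1}\le e_t$. By (6), either $e_t\le0$ or $e_t\le e_{t-1}$. In both cases $E_t\le0$.

If $t\notin S$, then $E_t=E_{t-1}\le0$. By (6), either $e_t\ge0$ or $e_t\ge e_{t-1}$. In both cases $E_t\le e_t$.

Finally, $L_S(q)-L_S(g)$ equals $E_k$ or $E_k-e_k$, and both are nonpositive. □

**Lemma 5.** *For any weights $y_I\ge0$ on the runs, and without Assumption 1,*
$$\sum_Iy_IQ^I=\Big\{q:L_S(q)\le\sum_Iy_IR_I(S)\ \text{ for all }S\subseteq T(1,n+1)\Big\}.$$

*Proof.* The inclusion "$\subseteq$" is immediate. For the converse, build a network with a *hub* for each $t\in T(1,n+1)$, having supply $q_t-q_{t-1}$. These supplies sum to zero. For each run $I=(h,k)$ with $y_I>0$, add nodes $(I,t)$, $t\in T(h,k+1)$, with supply zero, and the following arcs.

| Arc | Range | Capacity |
|---|---|---|
| $(I,t)\to(I,t+1)$ | $h\le t\le k$ | $y_IU_t$ |
| $t\to(I,t)$ | $h<t\le k$ | $y_I\Delta_t^+$ |
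| $(I,t)\to t$ | $h<t\le k$ | $y_I\Delta_t^-$ |
| $h\to(I,h)$ | | $y_I\alpha_h$ |
| $(I,k+1)\to k+1$ | | $y_I\beta_k$ |

In a feasible flow, let $\rho_t^I$ be the value on $(I,t)\to(I,t+1)$, and put $\rho_t^I=0$ outside $I$. The net flow from hub $t$ to $(I,t)$ is $\rho_t^I-\rho_{t-1}^I$, so the capacities give $\rho^I\in y_IQ^I$. Conservation at the hubs gives $\sum_I\rho^I=q$. Conversely, any such vectors $\rho^I$ define a feasible flow.

Suppose that no feasible flow exists. By the theorem of Gale (1957), some node set $W$ has total supply greater than the capacity of the arcs leaving it. Let $S$ be the set of hubs in $W$. Write $y_I\gamma_I$ for the capacity of the arcs of run $I$ that leave $W$. Then
$$L_S(q)>\sum_Iy_I\gamma_I.$$
Every $g\in Q^I$ defines a flow on the arcs of run $I$, taken with unit weight. Its net value out of $W$ is $L_S(g)$. Hence $\gamma_I\ge R_I(S)$, and $q$ violates the inequality for $S$. □

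We can now state the main results.

**Theorem 3.** *Under Assumption 1, the polytope $P$ is described by (1)–(3) and the tree inequalities*
$$\sum_{t\in S}(q_t-q_{t-1})\le\sum_{I\in B}R_I(S)\,Y_I^B(\chi)\qquad S\subseteq T(1,n+1),\ B\in\mathcal B_{ON}.\tag{7}$$

*Proof.* The inequalities are valid by Lemma 3 and Theorem 1(ii). Suppose $(\chi,q)$ satisfies them, and choose $B$ containing the ON arcs used by $y^*(\chi)$. Then $Y_I^B(\chi)=y_I^*(\chi)$ for $I\in B$. By Lemma 5, $q\in\sum_Iy_I^*(\chi)Q^I$. By Theorem 1(iii), $(\chi,q)\in P$. □

For prices $\lambda\in\mathbb R^n$, let
$$\zeta_I(\lambda)=\min\Big\{\sum_{t\in I}\big(f_t(q_t)-\lambda_tq_t\big):q\in Q^I\Big\}$$
be the value of the economic dispatch problem on the run $I$.

**Theorem 4.** *Under Assumption 1, and for the costs of Section 2, $H$ is described by (1)–(3), (7), and*
$$z\ge\lambda q+\sum_{I\in B}\zeta_I(\lambda)\,Y_I^B(\chi)\qquad\lambda\in\mathbb R^n,\ B\in\mathcal B_{ON},\tag{8}$$
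$$s\ge\sum_{a\in B'}\sigma_a\,Y_a^{B'}(\chi)\qquad B'\in\mathcal B_{OFF}.\tag{9}$$

*Proof.* By Theorem 2 and Lemma 3, it suffices to describe the hulls of the second and third sub-models separately. For the third, Theorem 1(ii) reduces to (9). For the second, $K^\circ$ consists of the vectors $(\lambda,-\omega)$ with $\omega\ge0$. Those with $\omega>0$ give (8) after scaling. Those with $\omega=0$ say that $(\chi,q)\in P$, which Theorem 3 describes. □

For $n=1$, (8) reads $z\ge\lambda q_1+\zeta(\lambda)x_1$. These are the perspective cuts of Frangioni and Gentile (2006a), so (8) extends them to ramp-constrained horizons. Imposing Theorem 4 on every unit of a UC problem that meets its hypotheses gives the bound of the DP formulation, with $O(n)$ variables per unit.

## 7. Separation and facets

**Theorem 5.** *Let Assumption 1 hold and let the data be rational. The separation problem for $P$ can be solved in strongly polynomial time, with one maximum flow computation in a network of $O(n^2)$ nodes and arcs. If the $f_t$ are convex quadratic or convex piecewise linear, the separation problem for $H$ can be solved in polynomial time.*

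*Proof.* Check (1)–(3), and compute $y^*=y^*(\chi)$ by the stack rule. Extend its ON and OFF supports to trees $B$ and $B'$, by adding non-crossing arcs as long as possible. At most $2n-1$ runs have positive weight, so the network of Lemma 5 has size $O(n^2)$. A maximum flow either proves that $(\chi,q)\in P$, or yields through a minimum cut a set $S$ for which (7) is violated with the tree $B$.

Now let $(\chi,q)\in P$. By (5), the tree $B'$ gives the strongest inequality (9) at $\chi$. By Theorem 1(iii) and convexity, the least feasible $z$ is
$$\min\Big\{\sum_I\sum_{t\in I}y_I^*f_t(\rho_t^I/y_I^*):\ \rho^I\in y_I^*Q^I,\ \sum_I\rho^I=q\Big\},\tag{10}$$
where $I$ ranges over the runs with $y_I^*>0$. This is a linear or convex quadratic program. It can be solved, with optimal multipliers, in polynomial time (Kozlov, Tarasov and Khachiyan 1980). If $\lambda$ is an optimal multiplier of the last constraint, the optimal value is $\lambda q+\sum_Iy_I^*\zeta_I(\lambda)$. Hence (8) for $\lambda$ and $B$ cuts off every smaller $z$. Its coefficients $\zeta_I(\lambda)$ are values of programs of the same type. □

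To identify the facets, fix $S$ and $B\in\mathcal B_{ON}$. For each $I\in B$ choose any maximizer $g^I$ of $L_S$ on $Q^I$, for instance (6). Define a graph $G(S,B)$ on the vertex set $T(1,n+1)$. Two vertices $i<j$ are adjacent when both of the following hold:

- $i$ and $j$ are both in $S$, or both outside $S$;
- for some $I\in B$ and some $\varepsilon\ne0$, adding $\varepsilon$ to $g_i^I,\dots,g_{j-1}^I$ gives a point of $Q^I$.

**Theorem 6.** *Let Assumption 1 hold and let $\dim Q^{1n}=n$. Then $P$ has dimension $3n-1$, and the inequality (7) for $S$ and $B$ defines a facet if and only if $G(S,B)$ has exactly two connected components.*

*Proof.* The equations in (1) define a space of dimension $2n-1$. Since $B$ is a spanning tree, $\chi\mapsto Y^B(\chi)$ is a linear bijection from this space to $\mathbb R^B$. Let $\Omega$ be the open set of those $\chi$ for which all $y_I=Y_I^B(\chi)$ are positive and sufficiently small. These $\chi$ satisfy (2) because $y$ is a coupling, and (3) because they are small. Their nested ON coupling is $y$.

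By Theorem 1, the fibre of $P$ over $\chi\in\Omega$ is $\sum_{I\in B}y_IQ^I$. The run $(1,n)$ crosses no arc, so it belongs to $B$, and the fibre has dimension $n$. The dimension of a convex set is the dimension of its projection plus that of the fibre over any relative interior point of the projection. Thus $\dim P=3n-1$.

Let $F$ be the face defined by (7), and let $F^I$ be the face of $Q^I$ that maximizes $L_S$. The fibre of $F$ over $\chi\in\Omega$ is $\sum_{I\in B}y_IF^I$. Therefore
$$\dim F=2n-1+\dim\sum_{I\in B}F^I.$$

The direction space of $F^I$ is spanned by the feasible directions $\delta$ of $Q^I$ at $g^I$ with $L_S(\delta)=0$. Take such a $\delta$. For $\eta>0$, split the level sets $\{t:\delta_t>\eta\}$ and $\{t:\delta_t<-\eta\}$ into maximal intervals. Integrating over $\eta$ writes $\delta$ as a positive combination of vectors $\pm\mathbf 1_{T(i,j-1)}$.

Each nonzero coordinate, and each nonzero consecutive difference, of such a vector has the same sign as the corresponding one of $\delta$. All constraints of $Q^I$ are bounds on coordinates or on consecutive differences. So each of these vectors is itself a feasible direction. By optimality of $g^I$, the form $L_S$ is nonpositive on each of them, and hence zero on each. This means that $i$ and $j$ lie on the same side of $S$.

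It follows that the direction space of $\sum_IF^I$ is spanned by the vectors $\mathbf 1_{T(i,j-1)}$ for the edges $ij$ of $G(S,B)$. Taking consecutive differences is an injective linear map, and it sends these vectors to the signed incidence vectors of the edges. If the graph has $c$ components, their rank is $n+1-c$. Thus $\dim F=3n-c$, and $F$ is a facet exactly when $c=2$. □

**Example 1.** Take a standard unit with $\Delta^+=\Delta^-=\Delta>0$, $\bar l=\bar u=l+\Delta$ and $u-l>2\Delta$. Let $n\ge4$ be even and let $\tau^+\le n-2$. Put $O=\{3,5,\dots,n-1\}$ and $S=\{2\}\cup O$. Then
$$-q_1+q_3-q_4+q_5-\dots+q_{n-1}\le\Delta\Big(\sum_{t\in O}x_t+x_n-\sum_{h=n-\tau^++1}^{n}v_h\Big)\tag{11}$$
defines a facet.

To see this, choose a tree $B$ containing $(2,n-1)$. We have $R_I(S)=\Delta|S|$ for $I=(1,n)$ and $I=(2,n)$, and $R_I(S)=\Delta|O\cap I|$ for every other run. The right-hand side of (11), evaluated on a single run $I$, equals $R_I(S)$ unless $I=(h,n)$ with $h\ge3$ and $\kappa(h)<n$. Those runs cross $(2,n-1)$, so they are not in $B$. Hence (11) is the inequality (7) for $S$ and $B$.

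On the run $(1,n)$, start from $q_1=\varepsilon$ for a small $\varepsilon>0$. Rise by $\Delta$ in the steps of $S$, and fall by $\Delta-\varepsilon$ in the steps $4,6,\dots,n$. This maximizer makes the complement of $S$ a clique. On the run $(2,n-1)$, rise by $\Delta(1-1/|S|)$ in the steps of $S$, and fall by $\Delta$ in the steps $4,6,\dots,n$. This maximizer makes $S$ a clique. Theorem 6 applies.

For these units, therefore, facets with $n-2$ power variables exist as soon as the output range exceeds two ramps. No family of inequalities with a bounded number of power variables can be complete for all horizons.

## 8. Additional descriptions

### 8.1. The 1-bin variables

**Theorem 7.** *Under Assumption 1, the projection of $P$ onto $(x,q)$ is described by $x_1\ge0$, $x_n\ge0$, and all the inequalities obtained from (2), (3) and (7) as follows. Put $v_1=x_1$ and $w_{n+1}=x_n$, and for each $t\in T(2,n)$ independently substitute*
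$$(v_t,w_t)=(0,\ x_{t-1}-x_t)\qquad\text{or}\qquad(v_t,w_t)=(x_t-x_{t-1},\ 0).$$
*Adding the inequalities obtained in the same way from (8) and (9) describes the projection of $H$ onto $(x,q,z,s)$.*

*Proof.* Fix $t\in T(2,n)$. We claim that each of (2), (3), (7), (8) and (9) remains satisfied when $v_t$ and $w_t$ decrease by the same amount. This is clear for (2) and (3). Each of the others has the form $c\xi\le\pi m$, with $\pi$ as in Lemma 1(c) for the weights $r=r(c)$. We must show that $\pi_{{\uparrow}t}+\pi_{{\downarrow}(t-1)}\le0$.

An ON tree is spanning, so it contains runs $(h,t-1)$ and $(t,k)$. By Assumption 1, output vectors on these runs concatenate to an output vector on the run $(h,k)$, with the same total cost. Thus $r_{h,t-1}+r_{tk}\le r_{hk}$, and
$$\pi_{{\uparrow}t}+\pi_{{\downarrow}(t-1)}=r_{h,t-1}+r_{tk}-\pi_{{\uparrow}h}-\pi_{{\downarrow}k}\le r_{h,t-1}+r_{tk}-r_{hk}\le0.$$

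An OFF tree contains arcs $({\downarrow}k,{\uparrow}t)$ and $({\downarrow}(t-1),{\uparrow}h)$. Since $h>t$, the pair $({\downarrow}k,{\uparrow}h)$ is an arc. A nonnegative concave function on $[0,\infty)$ is subadditive, so $\sigma_{kh}\le\sigma_{kt}+\sigma_{t-1,h}$. This also holds for $h=n+1$. The same computation with $r=-\sigma$ proves the claim.

Now eliminate $w_t=v_t-x_t+x_{t-1}$. By the claim, the only constraints that bound $v_t$ from below are $v_t\ge0$ and $v_t\ge x_t-x_{t-1}$. A point belongs to the projection exactly when the choice $v_t=\max\{0,x_t-x_{t-1}\}$, for all $t$, is feasible. By the claim again, this is equivalent to the stated inequalities. □

### 8.2. Arbitrary start-up and shut-down limits

The $p_t$-model of Bacci et al. keeps the arc variables and one power variable per period. In these variables Assumption 1 is not needed.

**Theorem 8.** *For arbitrary nonnegative limits, consider the pairs $(y,q)$ where $y$ is the incidence vector of a source–sink path and $q$ is a feasible output for its commitment. Their convex hull is described by the constraints that make $y$ a nonnegative unit source–sink flow, and by*
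$$\sum_{t\in S}(q_t-q_{t-1})\le\sum_IR_I(S)\,y_I\qquad S\subseteq T(1,n+1).\tag{12}$$

*Proof.* Validity is immediate. Conversely, Lemma 5 gives $q=\sum_Iy_Iq^I$ with $q^I\in Q^I$. Decompose $y$ into paths, and give each path the sum of the vectors $q^I$ of its runs. □

The output and ramp constraints of the $p_t$-model have the left-hand sides given by $S=T(1,t)$, $S=\{t\}$ and their complements. Theorem 8 supplies the linear inequalities that this model lacks.

The arc variables cannot in general be removed by our method.

**Example 2.** Take a standard unit with $n=3$, $\tau^\pm=1$, $u-l=3$, $\Delta^\pm=1$, $\bar l=l+2$ and $\bar u=l$. It violates Assumption 1. Let $x=(\frac12,1,\frac12)$ and $v=(\frac12,\frac12,0)$. The couplings of the ON word are
$$y_{13}=y_{22}=\gamma,\qquad y_{12}=y_{23}=\tfrac12-\gamma,\qquad 0\le\gamma\le\tfrac12,$$
and each comes from a convex combination of commitments.

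For a given $\gamma$, the maximum of $q_2$ is $1+\gamma$ and the maximum of $q_2-q_1$ is $1-\gamma$. So, above this fractional commitment, $P$ has a point with $q_2=\frac32$, which needs $\gamma=\frac12$. It also has a point with $q_2-q_1=1$, which needs $\gamma=0$.

The nested coupling has $\gamma=\frac12$, so the second point violates (7). Taken as two scenarios, the two points have no common decomposition. Thus both Theorem 3 and Corollary 1 fail without Assumption 1.

## 9. Conclusions

For start-up and shut-down limits within one ramp of the minimum output, we have described the convex hull of (1UC) in the *3-bin* and *1-bin* variables, including convex generation costs and concave nondecreasing start-up costs. The description follows from two facts. One nested decomposition of a fractional commitment serves every output and cost. Splitting an output among given runs is a network flow problem.

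We have not carried out computational tests. The natural experiment is to separate (7)–(9) in a branch-and-cut code. Two-stage stochastic instances are of particular interest, since by Corollary 1 the cuts can be separated one scenario at a time without losing any of the single-unit bound. A second direction concerns the variable generation proposed by Bacci et al. Problem (10) shows that at any fractional commitment only $2n-1$ blocks of the DP formulation are needed, and the stack rule identifies them without reference to the costs.

## Appendix A: Initial conditions

Consider a standard unit with $\bar l\le l+\Delta^+$ and $\bar u\le l+\Delta^-$. We show that prescribed initial conditions give a face of an instance of Section 2. Each equation added below fixes a binary variable at 0 or 1. Adding these equations to Theorems 3 and 4 therefore gives the hull of the restricted set. Indices larger than $n$ are ignored.

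*The unit has been off for $\theta\ge1$ periods.* Put $\alpha_1=\bar l-l$, and charge $\sigma(\theta)$ for a start in period 1. Add $x_t=0$ for $1\le t\le\tau^--\theta$, and $w_t=0$ for $2\le t\le\min\{\tau^+,n\}$.

*The unit has been on for $\tau^0\ge1$ periods, with last output $p_0\in[l,u]$.* Let $k_0$ be the least $k\in T(0,n)$ with $k\ge\tau^+-\tau^0$ and $p_0-k\Delta^-\le\bar u$. Put $k_0=n$ if there is none. The unit must stay on through period $k_0$.

Put $l_t=\max\{l,\ p_0-t\Delta^-\}$. Since $\bar u\le l+\Delta^-$, we have $l_t=l$ for $t>k_0$. Hence $p_t\ge l_tx_t$ in every schedule. Use $q_t=p_t-l_tx_t$ and the data
$$U_t=u-l_t,\qquad\Delta_t^+=\Delta^++l_{t-1}-l_t,\qquad\Delta_t^-=\Delta^--l_{t-1}+l_t,$$
$$\alpha_1=p_0+\Delta^+-l_1,\qquad\alpha_t=\bar l-l\ \ (t\ge2),$$
$$\beta_t=\max\{0,\bar u-l_t\}\ \ (t<n),\qquad\beta_n=U_n.$$
These data are nonnegative and satisfy Assumption 1. A run starting in period 1 now continues the initial run and is charged nothing, and $\theta=0$. Add $x_t=1$ for $1\le t\le k_0$, and $v_t=0$ for $2\le t\le\tau^-$. The last equations enforce the minimum down-time after a shut-down in period 1, and exclude no other schedule.
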